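\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title[Consistency and the Hodge decomposition]{Consistency and the origin of the weights in the Hodge decomposition of a cooperative game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study rules that divide the worth of every feasible coalition of a cooperative game. The players come from an infinite pool, and the feasible coalitions may form any finite connected family containing the empty set. We find all such rules that are efficient, marginalist, consistent under the addition of a coalition, and strictly compromising on cycles. No linearity, symmetry or continuity is assumed, and no weights are given. The rules are exactly those that solve a Poisson equation for a directed graph Laplacian, whose positive coefficients are unique up to normalization. One further axiom selects the weighted Hodge decompositions of Stern and Tettenhorst, and anonymity selects those whose weights depend only on coalition size. We also answer their question about weighted Shapley values. On a fixed player set, every positively weighted value arises from edge weights, and every Kalai--Samet value is a limit of Hodge values. With four or more players, however, only the ordinary Shapley value arises from one choice of weights on all subsets of the players at once.
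\end{abstract}

\maketitle

\section{Introduction}

When all coalitions can form, there is a compelling answer to the question of how the players of a game should share its worth. Young \cite{Young} proved that the Shapley value \cite{Shapley} is the only efficient and symmetric solution under which a player's payoff depends on nothing but her own marginal contributions. Once some coalitions are infeasible, symmetry loses most of its force, and several extensions of the value compete. One of them is due to Stern and Tettenhorst \cite{ST}. They fit a game to each player's marginal contributions by weighted least squares, using the combinatorial Hodge decomposition, and so obtain a division of the worth of every feasible coalition. This leaves two things to be explained: why a problem of fair division should be solved by least squares, and where the weights come from.

In this paper, we derive both the equations and the weights from axioms that mention neither. The main axiom is a form of consistency. Suppose that one more coalition becomes feasible. Each of its neighbors suggests a division of its worth: start from the division at the neighbor, and credit the player who joins or leaves with the resulting change. We ask that, if all these suggestions agree, the common suggestion be adopted and the other payments be left alone. For a typical game the suggestions do not agree, and the axiom then says nothing.

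Our main result, Theorem~\ref{thm:main}, classifies the rules that satisfy this axiom together with efficiency, Young's marginality, and one strict inequality for families of coalitions that form a single cycle. The rule must be defined on all finite connected families containing the empty set, with players drawn from an infinite pool. Under these conditions, the division at each nonempty coalition is a weighted average of its neighbors' suggestions, and the relative weights depend on neither the game, nor the player, nor the feasible family. In other words, the payments solve a Poisson equation for a fixed directed Laplacian. The rule is a weighted Hodge decomposition exactly when it also pays a sole possible founder her stand-alone worth and pays nothing to the others at that stage. If the rule is anonymous, it is automatically a Hodge decomposition. This last statement is a counterpart of Young's theorem for restricted cooperation.

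The classification lets us decide which classical values extend to rules of this kind. Stern and Tettenhorst asked whether the weighted Shapley values of Kalai and Samet \cite{KS} can be obtained from edge weights. For a fixed player set and positive player weights they can, and general weight systems appear as limits. On the other hand, no rule satisfying our axioms gives unequal weighted values on all subsets of a set of four or more players, and none gives the value of Faigle and Kern \cite{FK} for all precedence constraints. We also show that every anonymous rule satisfying the axioms assigns a negative payoff in some monotone game with restricted cooperation.

The closest earlier characterizations are those of Lim and of Lange and Grabisch. Lim \cite{Lim1} characterized the unweighted decomposition on the full hypercube by five axioms, among them linearity, symmetry and a reflection identity. In \cite{Lim2,Lim3} he developed path integral formulas on general graphs, where a Markov chain or a set of weights is part of the data. Lange and Grabisch \cite{LG} characterized a linear value on regular set systems by axioms corresponding to Kirchhoff's laws; it is the unweighted Hodge decomposition evaluated at the grand coalition. The aim of deriving weights from axioms follows Kalai and Samet \cite{KS} and Hart and Mas-Colell \cite{HM}, although the consistency of \cite{HM} concerns the removal of players. Ours is nearer to Csisz\'ar's requirement, in his axioms for least squares, that a solution survive a new constraint which it already satisfies \cite{Csiszar}. The observation that a budget shared among three parties yields Cauchy's equation is familiar from Acz\'el and Wagner \cite{AW}.

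\section{Preliminaries}

\subsection{Games with restricted cooperation}

Let $U$ be an infinite set of potential players. A \emph{coalition} is a finite subset of $U$. We write $S\sim T$ if two coalitions differ in exactly one player, and we call the edge between them a \emph{move} of that player. A family of coalitions is always regarded as a graph, whose edges are all the moves between its members. A \emph{system} is a finite connected family that contains $\emptyset$. Its members are the feasible coalitions, and we do not require their union to be feasible.

A \emph{game} on a finite family $\F\ni\emptyset$ is a function $v\colon\F\to\mathbb{R}$ with $v(\emptyset)=0$. We use the same letter for its restrictions to subfamilies. Functions on edges are antisymmetric, $f(T,S)=-f(S,T)$. Put $\dd v(S,T)=v(T)-v(S)$, and let $\dd_i v$ equal $\dd v$ on the moves of $i$ and zero on the other moves. Player $i$ is \emph{null} if $\dd_i v=0$.

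Every edge function $f$ supported on the moves of $i$ has the form $\dd_i v$. Indeed, take $v(S\cup\{i\})=f(S,S\cup\{i\})$ for each such move, and $v=0$ elsewhere. We use this fact repeatedly.

\begin{definition}
A \emph{rule} $\Phi$ assigns to each system $\F$, game $v$ on $\F$ and player $i\in U$ a game $\Phi_i(\F,v)$ on $\F$, which is zero if $i$ belongs to no member of $\F$. The number $\Phi_i(\F,v)(S)$ is the \emph{payment} to $i$ when $S$ forms. The \emph{residual} of $i$ is
\[
\rho_i=\dd_i v-\dd\Phi_i(\F,v).
\]
\end{definition}

As in \cite{ST}, a player outside $S$ may pay or be paid when $S$ forms. We say that payments $(u_i)_{i\in U}$ \emph{settle} a move $e$ if $\dd u_i(e)=\dd_i v(e)$ for every $i$. This means that the mover is credited with the whole change in worth and nobody else is affected.

\subsection{Hodge decomposition and directed Laplacians}

By \emph{rates} we mean numbers $c(S,T)>0$, given for all $S\sim T$ with $S\neq\emptyset$. They need not be symmetric. For an edge function $f$ on a finite family $\F\ni\emptyset$, define a game $\delta f$ by
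\[
(\delta f)(S)=\sum_{T\in\F,\ T\sim S}c(S,T)f(T,S),\qquad S\neq\emptyset .
\]
The \emph{directed Laplacian} $L=\delta\dd$ maps games to games, and for $S\neq\emptyset$ we have $Lu(S)=\sum_{T}c(S,T)\bigl(u(S)-u(T)\bigr)$. We write $\mathbf 1_S$ for the function that equals $1$ at the coalition $S$ and $0$ elsewhere.

\begin{lemma}\label{lem:max}
The map $u\mapsto u+Lu$ is invertible on games on any finite family $\F\ni\emptyset$. If $\F$ is a system, then $L$ is invertible, and $(L^{-1}\mathbf 1_R)(R)>0$ for every nonempty $R\in\F$.
\end{lemma}

\begin{proof}
If a game $u$ has a negative minimum at $S$, then $Lu(S)\le0$, with equality only if all neighbors of $S$ also attain the minimum. Hence $u+Lu\ge0$ implies $u\ge0$. On a system, $Lu\ge0$ also implies $u\ge0$, since otherwise the minimum would propagate to $\emptyset$. Applying these facts to $\pm u$ gives injectivity. Finally, if $Lu=\mathbf 1_R$, then $u\ge0$, and $u(R)=0$ would give $Lu(R)\le0$.
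\end{proof}

\begin{definition}
The \emph{Laplacian rule} with rates $c$ is $\Phi^c_i(\F,v)=L^{-1}\delta\dd_i v$. Equivalently, its residuals satisfy
\begin{equation}\label{eq:balance}
\sum_{T\in\F,\ T\sim S}c(S,T)\rho_i(T,S)=0\qquad\text{for all }S\in\F\setminus\{\emptyset\}.
\end{equation}
\end{definition}

Suppose that $c(S,T)=w(S,T)$ for symmetric positive edge weights $w$. Then \eqref{eq:balance} also holds at $\emptyset$, because the left sides sum to zero over all $S\in\F$. The equations now say that
\begin{equation}\label{eq:orth}
\sum_e w(e)\,\dd x(e)\,\rho_i(e)=0\qquad\text{for every game }x,
\end{equation}
with each move counted once. Thus $\dd\Phi^w_i$ is the $w$-orthogonal projection of $\dd_i v$ onto the range of $\dd$, and $\Phi^w_i$ is the component game of \cite[Section~4]{ST}. We call $\Phi^w$ the \emph{Hodge rule} with weights $w$.

\begin{example}\label{ex:square}
Let $\F=2^{\{1,2\}}$, with weight $1$ on the two lower moves and weight $\theta$ on the two upper moves, and let $v=z\mathbf 1_{\{1,2\}}$. Solving \eqref{eq:balance} shows that each player receives $z/2$ at $\{1,2\}$. At $\{1\}$, player $1$ receives $z\theta/(2+2\theta)$ and player $2$ pays the same amount.
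\end{example}

\section{Classification of consistent rules}

\subsection{The axioms}

We consider the following properties of a rule $\Phi$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Efficiency:} $\sum_i\Phi_i(\F,v)=v$.
\item \emph{Marginality:} If $\dd_i v=\dd_i v'$, then $\Phi_i(\F,v)=\Phi_i(\F,v')$.
\item \emph{Consistency:} Let $\F$ and $\F'=\F\cup\{S\}$ be systems, with $S\notin\F$, and let $v$ be a game on $\F'$. If the payments $\Phi(\F,v)$ can be extended to $S$ so as to settle every move of $\F'$ at $S$, then this extension is $\Phi(\F',v)$.
\item \emph{Compromise:} Suppose that the graph of $\F$ is a single cycle, and that $\dd_i v$ is positive on one move $e=(S,S\cup\{i\})$ and zero on the others. Then $\dd\Phi_i(\F,v)(e)<\dd v(e)$.
\end{enumerate}
In (d) there are two routes between the ends of $e$, and player $i$ contributes nothing along the longer one. The axiom asks that this route count for something.

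\begin{example}
In the glove game on $\{1,2,3\}$, a coalition is worth $1$ if it contains player $1$ and some other player, and $0$ otherwise. Suppose that every coalition except $\{1\}$ is feasible. The payments $(v,0,0)$ settle every move, so consistency alone forces them, as one sees by adding the coalitions one at a time. Now let $\{1\}$ become feasible. Its neighbors $\emptyset$, $\{1,2\}$ and $\{1,3\}$ suggest the divisions $(0,0,0)$, $(1,-1,0)$ and $(1,0,-1)$. These disagree, so (c) imposes no condition at this step.
\end{example}

\begin{theorem}\label{thm:main}
Let $U$ be infinite. A rule satisfies efficiency, marginality, consistency and compromise if and only if it is a Laplacian rule $\Phi^c$. Two families of rates $c,c'$ define the same rule if and only if $c'(S,\cdot)$ is a multiple of $c(S,\cdot)$ for every $S\neq\emptyset$.
\end{theorem}

We first check that $\Phi^c$ satisfies the axioms. Marginality is clear, and efficiency follows from $\sum_i\dd_i=\dd$. In (c), the new moves have zero residual, so the extended payments satisfy \eqref{eq:balance} on $\F'$. In (d), orient the cycle in the direction of $e$. By \eqref{eq:balance}, the values of $\rho_i$ along the cycle are positive multiples of one another. Their sum is $\dd v(e)>0$, so $\rho_i(e)>0$.

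For the converse, fix a rule $\Phi$ satisfying (a)--(d). The difficulty is that consistency applies only to special games. We overcome it by joining each coalition to $\emptyset$ by an auxiliary path. By varying the game on these paths we can settle the moves at any chosen coalition, while efficiency and marginality control the effect of the variation.

\subsection{Rules on a cycle}

We begin with two consequences of the axioms that hold on all systems.

\begin{lemma}\label{lem:extend}
Let $\F\subset\F'$ be systems, and let $v$ be a game on $\F'$. If $\Phi(\F,v)$ extends to payments on $\F'$ that settle every move not in $\F$, then the extension is $\Phi(\F',v)$. Moreover, null players always receive zero.
\end{lemma}

\begin{proof}
Add the coalitions of $\F'\setminus\F$ one at a time, keeping the family connected, and apply (c). Starting from $\F=\{\emptyset\}$ gives $\Phi(\F',0)=0$. The last claim then follows from (b).
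\end{proof}

\begin{lemma}\label{lem:two}
Let $x,y$ be games on a system $\F$. If every player other than $i$ is null in at least one of them, then
\[
\Phi_i(\F,x+y)=\Phi_i(\F,x)+\Phi_i(\F,y).
\]
\end{lemma}

\begin{proof}
The identity holds for each player $j\neq i$, by (b) and Lemma~\ref{lem:extend}. By (a), it holds for $i$ too.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $\C$ be a system whose graph is a cycle on which at least three players move. Orient the moves around the cycle, and put $h_i(v)=\sum_e\dd_i v(e)$. There are numbers $k(e)>0$, with sum $1$, such that
\[
\rho_i(e)=k(e)\,h_i(v)
\]
for every game $v$, player $i$ and move $e$.
\end{lemma}

\begin{proof}
An edge function on $\C$ is of the form $\dd x$ exactly when its sum is zero. Also, $\sum_i\rho_i=0$ by (a), and null players have zero residual. We need only consider players who move on $\C$.

Given $v$ and $i$, fix a move $e$ of a player $j\neq i$. Let $x$ be the game with $\dd_i x=\dd_i v$ and $\dd x(e)=-h_i(v)$, and with no other nonzero increments. The residual of $i$ is the same in $v$ and in $x$. In $x$ it is minus the residual of $j$, which by (b) depends only on $h_i(v)$. Hence $\rho_i=R_i(h_i(v))$ for some map $R_i$ with $R_i(0)=0$.

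For distinct players $i,j,l$, consider games in which all other players are null. They give
\[
R_i(a)+R_j(b)+R_l(-a-b)=0\qquad\text{for all }a,b\in\mathbb{R}.
\]
Setting one variable equal to zero shows that $R_i(a)=-R_l(-a)=R_j(a)$. So all the $R_i$ equal one map $R$, which is odd and additive. By (d) and oddness, $R(h)(e)>0$ for all $h>0$, whichever way $e$ is oriented. An additive real function that is positive on the positive numbers is linear, so $R(h)(e)=k(e)h$ with $k(e)>0$. Finally, $\sum_e\rho_i(e)=h_i(v)$ gives $\sum_e k(e)=1$.
\end{proof}

\subsection{Rules on a wired family}\label{sec:wires}

Fix a finite set $N\subset U$ with $|N|\ge2$. For each nonempty $S\subset N$, choose three \emph{auxiliary} players $p,q,r\notin N$, using disjoint triples for different $S$. The \emph{wire} $W_S$ is the path
\begin{multline*}
\emptyset,\ \{p\},\ \{p,q\},\ \dots,\ N\cup\{p,q\},\ N\cup\{p,q,r\},\\
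N\cup\{q,r\},\ \dots,\ S\cup\{q,r\},\ S\cup\{r\},\ S .
\end{multline*}
In the first gap the players of $N$ join one at a time, and in the second the players of $N\setminus S$ leave one at a time. The move at which $i\in N$ joins is her \emph{entry}. Put $W_\emptyset=\{\emptyset\}$.

The auxiliary players present in an interior vertex of $W_S$ form one of the sets $\{p\}$, $\{p,q\}$, $\{p,q,r\}$, $\{q,r\}$, $\{r\}$, and only consecutive sets in this list are adjacent. It follows that, among the members of $2^N$ and of all the wires, an interior vertex of a wire is adjacent only to its two neighbors on that wire.

Let $\X\subset2^N$ be any family containing $\emptyset$, connected or not. Then
\[
\widehat\X=\bigcup_{S\in\X}W_S
\]
is a system, whose moves are those of $\X$ and those along the wires. Suppose that $v$ and $t_i$, $i\in N$, are games on $\X$ with $\sum_i t_i=v$. We extend $v$ to a game $v^t$ on $\widehat\X$ by letting it increase by $t_i(S)$ at the entry of $i$ on $W_S$ and stay constant on the other moves of the wire. All auxiliary players are null in $v^t$.

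Now fix $i\in N$. Let $f$ be an edge function supported on the moves of $i$ in $\X$, and let $t$ be a game on $\X$. Consider the games $x$ on $\widehat\X$ for which $\dd_i x$ equals $f$ on $\X$, equals $t(S)$ at the entry of $i$ on each $W_S$, and vanishes elsewhere. Since $|N|\ge2$, the construction above provides such a game, and in it the auxiliary players are null. By (b), we may define
\[
\Psi^\X_i(f,t)=\Phi_i(\widehat\X,x)\big|_\X .
\]
For every game $s$ on $\X$, we claim that
\begin{equation}\label{eq:shift}
\Psi^\X_i(f,t+s)=\Psi^\X_i(f,t)+\Psi^\X_i(0,s).
\end{equation}
Indeed, take $x$ with null auxiliary players. Let $y$ vanish on $\X$ and have only two nonzero increments on each wire $W_S$, namely $-s(S)$ on the first move and $s(S)$ at the entry of $i$. Lemma~\ref{lem:two} applies to $x$ and $y$, and gives \eqref{eq:shift}.

Next we define rates on $2^N$. Given a move $(A,B)$ with $A\subset B\subset N$, let $\C_{A,B}$ be the cycle made of the following three arcs. The first runs from $\emptyset$ to $A$; it is the single move $(\emptyset,A)$ if $|A|=1$, and it is $W_A$ otherwise. The second is $(A,B)$, and the third is $W_B$ reversed. This cycle has no chords, so Lemma~\ref{lem:cycle} applies. Let $k_0,k_1,k_2$ be the sums of $k(e)$ over the three arcs, and put
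\begin{equation}\label{eq:rates}
c(B,A)=\frac{k_2}{k_1},\qquad
c(A,B)=\begin{cases}
k_0/k_1&\text{if }|A|\ge2,\\
c(A,\emptyset)\,k_0/k_1&\text{if }|A|=1.
\end{cases}
\end{equation}
Here $c(A,\emptyset)$ is given by the first formula, applied to $\C_{\emptyset,A}$. All these rates are positive.

\begin{proposition}\label{prop:wired}
For all $\X$, $i$, $f$ and $t$ as above, the game $u=\Psi^\X_i(f,t)$ satisfies
\begin{equation}\label{eq:wired}
u-t=\delta(f-\dd u),
\end{equation}
where $\delta$ is computed on $\X$ with the rates \eqref{eq:rates}.
\end{proposition}

\begin{proof}
Put $\tau(f,u)=u-\delta(f-\dd u)$. By Lemma~\ref{lem:max}, the map $u\mapsto\tau(f,u)$ is a bijection on games. The proposition therefore says that
\[
D_i(f,u)=\Psi^\X_i\bigl(f,\tau(f,u)\bigr)-u
\]
vanishes identically. Since $\tau$ is linear, \eqref{eq:shift} gives
\begin{equation}\label{eq:D}
D_i(f,u+s)=D_i(f,u)+D_i(0,s).
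\end{equation}
We argue by induction on $|\X|$, for all $i\in N$ simultaneously. The case $\X=\{\emptyset\}$ is trivial.

\smallskip
\emph{Step 1. If $S\in\X$ is nonempty and $\dd u=f$ on all moves of $\X$ at $S$, then $D_i(f,u)=0$.}

Choose a game $v$ on $\X$ with $\dd_i v=f$, and choose $j\in N\setminus\{i\}$. Put $u_i=u$. The moves at $S$ form a tree, so for each $l\in N\setminus\{i,j\}$ there is a game $u_l$ with $\dd u_l=\dd_l v$ on these moves. The game $u_j=v-\sum_{l\neq j}u_l$ has the corresponding property for $j$. Put $t_l=\tau(\dd_l v,u_l)$ for $l\in N$. Then $\sum_l t_l=\tau(\dd v,v)=v$, so $v^t$ is defined.

Let $\X'=\X\setminus\{S\}$. Each function $\dd_l v-\dd u_l$ vanishes on the moves at $S$. Hence $t_l(S)=u_l(S)$, and on $\X'$ the formula $t_l=\tau(\dd_l v,u_l)$ remains valid when $\tau$ is computed on $\X'$. By induction, $\Phi_l(\widehat{\X'},v^t)$ equals $u_l$ on $\X'$ for every $l\in N$. The remaining players are null and receive zero.

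Extend these payments along $W_S$, starting at $\emptyset$ and settling each move. The payment to $l$ at $S$ is then $t_l(S)=u_l(S)$, so the moves of $\X$ at $S$ are settled as well. By Lemma~\ref{lem:extend}, the extension is $\Phi(\widehat\X,v^t)$. Thus $\Psi^\X_i(f,t_i)=u$, as claimed.

\smallskip
\emph{Step 2. Reduction to the families $\{\emptyset,A,B\}$ with $A\sim B$.}

For each $f$, Step~1 provides some $u$ with $D_i(f,u)=0$. By \eqref{eq:D}, it is enough to show that the additive map $D_i(0,\cdot)$ is zero.

Let $\X[S]$ consist of $S$ and its neighbors in $\X$. By Step~1, $D_i(0,s)=0$ whenever $s$ is constant on $\X[S]$ for some nonempty $S\in\X$. For $T\in\X$, let $s_T=\mathbf 1_T-\mathbf 1_T(\emptyset)$. These games span the space of games and sum to zero, so they still span if any one is omitted. If $T\notin\X[S]$ for some nonempty $S\in\X$, then $D_i(0,\cdot)$ vanishes on all real multiples of $s_T$.

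We are therefore done unless two distinct coalitions $A,B$ belong to $\X[S]$ for every nonempty $S\in\X$. In that case one of the two is nonempty, so $A\sim B$. Any other nonempty member of $\X$ would be adjacent to both, which is impossible in a bipartite graph. Hence $\X=\{\emptyset,A,B\}$, where we may assume that $A\subset B$.

\smallskip
\emph{Step 3. The remaining families.}

If $|A|\neq1$, then $\widehat\X=\C_{A,B}$. Let $u=\Psi^\X_i(f,t)$ and $h=t(A)+f(A,B)-t(B)$. Summing the identity of Lemma~\ref{lem:cycle} over each of the three arcs gives
\[
t(A)-u(A)=k_0h,\qquad (f-\dd u)(A,B)=k_1h,\qquad u(B)-t(B)=k_2h .
\]
With the rates \eqref{eq:rates}, these identities imply \eqref{eq:wired}.

Now let $|A|=1$. By Step~1 with $S=B$, the map $D_i(0,\cdot)$ vanishes on the line $s(A)=s(B)$. The space of games on $\X$ is a plane, so we need one more line. For $z\in\mathbb{R}$, define
\[
s(A)=k_0z,\quad s(B)=(k_0+k_1)z,\qquad t(A)=k_0z,\quad t(B)=z .
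\]
By \eqref{eq:rates}, $Ls(A)=0$ and $Ls(B)=k_2z$, so $\tau(0,s)=t$. Choose $j\in N\setminus\{i\}$, and extend the zero game on $\X$ to $\widehat\X$ using $t_i=t$, $t_j=-t$ and $t_l=0$ otherwise. On the subsystem $\C_{A,B}$ we have $h_i=-z$ and $h_j=z$. By Lemma~\ref{lem:cycle}, the payments to $i$ and $j$ in that subsystem restrict to $s$ and $-s$ on $\X$. Since $t(A)=s(A)$, they extend along $W_A$ so as to settle every move of that wire. Lemma~\ref{lem:extend} gives $\Psi^\X_i(0,t)=s$, that is, $D_i(0,s)=0$. As $k_1>0$, these games $s$ form a second line.
\end{proof}

\subsection{Rules on arbitrary systems}

It remains to remove the wires and to make the rates independent of $N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\F\subset2^N$ be a system and $v$ a game on it. Put $t_i=\Phi_i(\F,v)$ for $i\in N$. These games sum to $v$, so $v^t$ is defined on $\widehat\F$. The payments $t_i$ extend along the wires so as to settle all the new moves. By Lemma~\ref{lem:extend}, $\Psi^\F_i(\dd_i v,t_i)=t_i$, and Proposition~\ref{prop:wired} yields
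\[
\delta(\dd_i v-\dd t_i)=0 .
\]
This is \eqref{eq:balance}. So for every finite $N$ with $|N|\ge2$, there are rates $c^N$ that represent $\Phi$ on all systems contained in $2^N$.

Next we show that $\Phi$ determines the ratios of the rates. For each nonempty $S$, fix a neighbor $S^-\subset S$. Let $T\neq S^-$ be another neighbor. Using wires for some player set containing $S\cup T$, form the test system
\[
\mathcal T_{S,T}=\{S\}\cup W_T\cup W_{S^-}.
\]
In it, the only neighbors of $S$ are $T$ and $S^-$, and removing $S$ leaves a system. Let $i$ be the player who moves between $T$ and $S$. Choose $v$ with $\dd_i v(T,S)=1$ and $\dd_i v=0$ on all other moves. If rates $c'$ represent $\Phi$ on $\mathcal T_{S,T}$, then
\[
c'(S,T)\rho_i(T,S)+c'(S,S^-)\rho_i(S^-,S)=0 .
\]
Suppose that one of these two residuals were zero. Then both would be, and $\Phi_i$ would solve $Lu=0$ on $\mathcal T_{S,T}\setminus\{S\}$. It would vanish there, giving $\rho_i(T,S)-\rho_i(S^-,S)=1$, a contradiction. Hence
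\begin{equation}\label{eq:ratio}
\frac{c'(S,T)}{c'(S,S^-)}=-\frac{\rho_i(S^-,S)}{\rho_i(T,S)} ,
\end{equation}
and the right side does not involve $c'$.

Define $c(S,T)$ to be the right side of \eqref{eq:ratio}, and put $c(S,S^-)=1$. Given any system $\F$, choose $N$ so large that $2^N$ contains $\F$ and the finitely many test systems belonging to its moves. By \eqref{eq:ratio}, $c^N(S,\cdot)$ is a positive multiple of $c(S,\cdot)$ on $\F$ for every nonempty $S\in\F$. Thus $c$ is positive and $\Phi=\Phi^c$.

Equation \eqref{eq:ratio} also shows that the rates are unique up to a factor at each coalition. Conversely, such factors do not affect \eqref{eq:balance}.
\end{proof}

\begin{remark}
The rates have a behavioral meaning. Starting from $X_0=S$, let the coalition pass from $X_n$ to a feasible neighbor with probability proportional to $c(X_n,\cdot)$, until it first becomes empty. Conditioning on the first step gives \eqref{eq:balance}, so
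\[
\Phi^c_i(\F,v)(S)=\mathbb{E}\sum_n\dd_i v(X_{n+1},X_n).
\]
Thus each player is paid the expected net loss that her own moves cause while the coalition dissolves. Formulas of this type, for a given chain running from $\emptyset$ to $S$, are due to Lim \cite{Lim1,Lim2}. Here the chain is a consequence of the axioms.
\end{remark}

\begin{remark}
None of the four axioms can be omitted. Each of the following rules satisfies three of them, and the failure of the fourth can be seen in Example~\ref{ex:square}. To violate (a), use weights $w(S,S\cup\{j\})=2^{|S|}$ for player $1$ and unit weights for the others. To violate (b), use $w(e)=1+|\dd v(e)|$; this rule is nonlinear, so Theorem~\ref{thm:main} shows that it is not marginalist. To violate (c), use $w(S,S\cup\{j\})=|\F|^{|S|}$, and add $\{1,2,3\}$ to the square.

Without (d), even linearity fails. Orient the cycle $\mathcal Z=2^{\{1,2\}}$, and let $h_1=-h_2$ be the sums of $\dd_1v$ and $\dd_2v$ around it. Choose a nonlinear map $R$ such that $R(h)$ is an edge function on $\mathcal Z$ with sum $h$, and $R(0)=0$. Let $\Phi_i$ minimize $\sum_e\rho_i(e)^2$ subject to prescribed residuals on the moves of $\mathcal Z\cap\F$. If $\mathcal Z\subset\F$, we prescribe $R(h_1)$ for player $1$ and $-R(-h_2)$ for player $2$. In all other cases we prescribe zero. This nonlinear rule is marginalist. It is efficient because the minimizer is linear in $\dd_i v$ and the prescribed residuals, and the latter sum to zero. It is consistent because settled moves add nothing to the objective, and because they can complete $\mathcal Z$ only when $h_1=0$.
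\end{remark}

\section{Hodge rules and classical values}

To compare a Laplacian rule with other solutions, we express the payments at one coalition in terms of marginal contributions. Fix a system $\F$ and a nonempty \emph{target} $R\in\F$. Put $g(\emptyset)=0$ and $g(S)=(L^{-1}\mathbf 1_S)(R)$ for $S\neq\emptyset$. Expanding $L^{-1}\delta\dd_i v$ gives
\begin{equation}\label{eq:flow}
\begin{gathered}
\Phi^c_i(\F,v)(R)=\sum_e J(e)\,\dd_i v(e),\\
J(S,T)=g(T)c(T,S)-g(S)c(S,T),
\end{gathered}
\end{equation}
where any term containing $g(\emptyset)$ is zero. Since $\dd_i v$ is arbitrary on the moves of $i$, the payments at $R$ determine $J$. By efficiency, $J$ is a unit flow from $\emptyset$ to $R$. For a Hodge rule, $J=w\,\dd g$ is the electrical current with conductances $w$; see \cite{DS,LG}.

\subsection{Characterization of the Hodge rules}

Say that a rule has the \emph{founder property} if it settles the move $(\emptyset,\{j\})$ whenever $\{j\}$ is the only feasible singleton. That is, at $\{j\}$ the founder receives $v(\{j\})$ and the others receive nothing. Say that a rule is \emph{anonymous} if
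\[
\Phi_{\sigma(i)}(\sigma\F,v\circ\sigma^{-1})(\sigma S)=\Phi_i(\F,v)(S)
\]
for every permutation $\sigma$ of $U$.

\begin{theorem}\label{thm:hodge}
Let $U$ be infinite.
\begin{enumerate}[label=(\roman*)]
\item A rule satisfies \textup{(a)--(d)} and the founder property if and only if it is a Hodge rule. Its weights are unique up to a common factor.
\item A rule satisfies \textup{(a)--(d)} and anonymity if and only if it is a Hodge rule whose weights $w(S,S\cup\{i\})$ depend only on $|S|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A Hodge rule satisfies \eqref{eq:balance} at $\emptyset$ as well. When there is only one feasible singleton, that equation is the founder property.

Conversely, suppose that $\Phi^c$ has the founder property. Fix a two-player coalition $S_0$. For a finite set $N\supset S_0$ and $j\in N$, consider the system
\[
\F_{N,j}=\bigl\{\emptyset,\{j\}\bigr\}\cup\{S\subset N:|S|\ge2\}
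\]
with target $\{j\}$. The founder property says that $J(\emptyset,\{j\})=1$ and that $J$ vanishes on every other move. By \eqref{eq:flow}, $g(\{j\})>0$ and
\begin{equation}\label{eq:db}
g(S)c(S,T)=g(T)c(T,S)
\end{equation}
for all adjacent nonempty $S,T\in\F_{N,j}$. The nonempty members of $\F_{N,j}$ form a connected graph, so $g$ is positive on them. Rescale it so that $g(S_0)=1$.

By \eqref{eq:db}, the rescaled function is determined along any path from $S_0$ that avoids $\emptyset$. It is therefore unchanged when $N$ is enlarged. On coalitions of size at least two it is also independent of $j$, since these coalitions form a connected graph. We obtain one positive function $g$ on all nonempty coalitions, and it satisfies \eqref{eq:db} on every move between them. For any move, put $w(S,T)=g(S)c(S,T)$, where $S$ is a nonempty endpoint. These weights are well defined and symmetric, and $\Phi^c=\Phi^w$.

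By Theorem~\ref{thm:main}, two weight functions that give the same rule are proportional at each nonempty coalition. Adjacent coalitions share a move, so the factor is constant.

(ii) Weights depending only on size clearly give an anonymous rule. Conversely, if $\Phi^c$ is anonymous, then the rates $(S,T)\mapsto c(\sigma S,\sigma T)$ define the same rule as $c$. By Theorem~\ref{thm:main},
\[
\frac{c(\sigma S,\sigma T)}{c(\sigma S,\sigma T')}=\frac{c(S,T)}{c(S,T')}
\]
for all neighbors $T,T'$ of $S$. If $T$ and $T'$ have the same size, a transposition exchanges them and fixes $S$, so this ratio is $1$. If $T'\subset S\subset T$, the ratio is therefore a number $\theta_{|S|}$ that depends only on $|S|$. The weights $w(S,S\cup\{i\})=\theta_1\cdots\theta_{|S|}$ have the same ratios at each nonempty coalition, and hence give the same rule.
\end{proof}

\begin{remark}
Not every Laplacian rule is a Hodge rule. For instance, take all rates equal to $1$ except $c(\{1,2\},\{1,2,3\})=2$. Then \eqref{eq:db} has no positive solution on the square $\{1\},\{1,2\},\{1,2,3\},\{1,3\}$.

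The rules in (ii) are precisely those with totally symmetric weights in the sense of \cite{ST}. It is shown there that they give the Shapley value at the grand coalition of an unrestricted game. Theorem~\ref{thm:hodge} shows that no other anonymous rule satisfies (a)--(d).
\end{remark}

\subsection{Weighted Shapley values}

A \emph{weight system} $\omega$ on a finite set $N$ consists of numbers $\lambda_i>0$ and an ordered partition of $N$ into nonempty classes $N_1,\dots,N_m$. It restricts to every nonempty subset of $N$. We use the random order description of the weighted Shapley value $\phi^\omega$ \cite{KS,Owen}. The classes arrive in the order $N_1,\dots,N_m$. Within a class, the players arrive at independent times in $[0,1]$, and the time of player $i$ has distribution function $t^{\lambda_i}$. If $p(e)$ is the probability that the resulting order uses the upward move $e$, then
\[
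\phi^\omega_i(v)=\sum_e p(e)\,\dd_i v(e).
\]
Write $\lambda(S)=\sum_{i\in S}\lambda_i$, and let $\overline S$ be the intersection of $S$ with the last class that it meets. In the unanimity game of $T$, player $i$ receives $\lambda_i/\lambda(\overline T)$ if $i\in\overline T$, and zero otherwise.

The negative results below come from an identity that is shared by all the flows of a given rule.

\begin{lemma}\label{lem:square}
Given rates $c$ and distinct players $i,j$, there are positive constants $\alpha,\alpha',\beta,\beta'$ such that
\[
\alpha J(\emptyset,\{i\})+\alpha'J(\{i\},\{i,j\})=\beta J(\emptyset,\{j\})+\beta'J(\{j\},\{i,j\})
\]
for every system containing $2^{\{i,j\}}$ and every target.
\end{lemma}

\begin{proof}
Put $A=\{i\}$ and $B=\{i,j\}$. By \eqref{eq:flow},
\[
g(B)=\frac{c(A,B)}{c(A,\emptyset)c(B,A)}\,J(\emptyset,A)+\frac{1}{c(B,A)}\,J(A,B).
\]
The same formula holds with $A=\{j\}$.
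\end{proof}

The next theorem answers the question raised at the end of \cite[Section~4.1]{ST}.

\begin{theorem}\label{thm:KS}
Let $\omega$ be a weight system with $m$ classes on a finite set $N$.
\begin{enumerate}[label=(\roman*)]
\item If $m=1$, then the positive edge weights $w=p$ give $\Phi^w(2^N,v)(N)=\phi^\omega(v)$ for all $v$. If $m>1$, no Laplacian rule has this property.
\item For any $m$, put $w_\varepsilon(S,S\cup\{j\})=\lambda_j\varepsilon^{m|S|-\kappa}$ for $j\in N_\kappa$. As $\varepsilon\downarrow0$, the payment $\Phi^{w_\varepsilon}_i(2^N,v)(S)$ tends to $\phi^\omega_i(v|_{2^S})$ if $i\in S$, and to zero otherwise.
\item Let $|N|\ge4$. Suppose that one Laplacian rule satisfies $\Phi^c(2^M,v)(M)=\phi^\omega(v)$ for every nonempty $M\subset N$ and every game $v$ on $2^M$. Then $m=1$ and all the $\lambda_i$ are equal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $m=1$, then $p>0$. Apply \eqref{eq:orth} with $w=p$ and $x(S)=|S|$. This gives
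\[
\phi^\omega_i(v)=\sum_e p(e)\,\dd\Phi^w_i(e)=\Phi^w_i(N),
\]
since the last sum telescopes along each order.

If $m>1$, take an order that starts with a player of $N_m$ and ends with a player of $N_1$. Each of its moves has $p(e)=0$. If $J=p$, then \eqref{eq:flow} shows successively that $g$ vanishes along this order. But $g(N)>0$ by Lemma~\ref{lem:max}.

(ii) Divide \eqref{eq:balance} by the total weight at $S$. The dominant weights are those of the moves to $S\setminus\{j\}$ with $j\in\overline S$. Hence the equations for $u=\Phi_i$ converge to
\[
u(S)=\sum_{j\in\overline S}\frac{\lambda_j}{\lambda(\overline S)}\Bigl(u(S\setminus\{j\})+\dd_i v(S\setminus\{j\},S)\Bigr).
\]
This linear system is triangular and invertible, so the solutions converge to its solution.

By linearity, it suffices to identify that solution when $v$ is the unanimity game of a coalition $T$. Let $a=\phi^\omega_i(v)$. We claim that $u(S)=a$ for $S\supset T$ and $u(S)=0$ otherwise. If $S\not\supset T$, both sides of the equation are zero. If $S\supset T$ and $\overline S\cap T=\emptyset$, both sides are $a$. In the remaining case $\overline S\cap T=\overline T$, and the right side is
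\[
\Bigl(1-\frac{\lambda(\overline T)}{\lambda(\overline S)}\Bigr)a+\frac{\lambda(\overline T)}{\lambda(\overline S)}\,a=a .
\]

(iii) By (i), $m=1$. Suppose that $\lambda_i\neq\lambda_j$. For $K\subset N\setminus\{i,j\}$, put $\psi_K(t)=\prod_{k\in K}(1-t^{\lambda_k})$. On the cube with player set and target $K\cup\{i,j\}$, the hypothesis gives
\begin{align*}
J(\emptyset,\{i\})&=\int_0^1\lambda_it^{\lambda_i-1}(1-t^{\lambda_j})\psi_K(t)\,dt,\\
J(\{i\},\{i,j\})&=\int_0^1\lambda_jt^{\lambda_i+\lambda_j-1}\psi_K(t)\,dt,
\end{align*}
and likewise with $i$ and $j$ exchanged. By Lemma~\ref{lem:square}, $\int_0^1P\psi_K\,dt=0$ for all such $K$, where
\[
P(t)=\alpha\lambda_it^{\lambda_i-1}-\beta\lambda_jt^{\lambda_j-1}+\gamma t^{\lambda_i+\lambda_j-1}
\]
and the constants $\alpha,\beta,\gamma$ do not depend on $K$. The three exponents are distinct and $\alpha>0$. By Rolle's theorem, $P$ has at most two zeros in $(0,1)$.

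Choose two further players $k,l$ with $\mu=\lambda_l/\lambda_k\le1$, and put $x=t^{\lambda_k}$. For $K=\emptyset$, $\{k\}$ and $\{k,l\}$, the functions $\psi_K$ are
\[
1,\qquad 1-x,\qquad 1-x-x^\mu+x^{1+\mu}.
\]
The third is strictly convex in $x$. Consequently, some linear combination $\psi$ of these functions has the same sign as $P$ at all but finitely many points. If $P$ has no sign change, take a constant. If it has one, take an affine function of $x$. If it has two, take plus or minus the difference between the third function and its chord through the two points. Then $\int_0^1P\psi\,dt>0$, a contradiction.
\end{proof}

\subsection{Precedence constraints and mon\-o\-tonicity}

Given a partial order on $N$, Faigle and Kern \cite{FK} take its down-sets as the feasible coalitions, and they average the marginal contributions over its linear extensions. Stern and Tettenhorst observed that averaging over feasible orders can disagree with the unweighted Hodge rule. We can now show that no rule satisfying our axioms removes the disagreement.

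\begin{proposition}
No rule satisfying \textup{(a)--(d)} gives the Faigle--Kern value at the grand coalition for all partial orders on three given players and all games.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, we may apply Lemma~\ref{lem:square} to players $1$ and $2$. If both must precede player $3$, the feasible orders are $123$ and $213$, and the lemma gives $\alpha+\alpha'=\beta+\beta'$. If only player $1$ must precede player $3$, the feasible orders are $123$, $132$ and $213$, and it gives $2\alpha+\alpha'=\beta+\beta'$. This contradicts $\alpha>0$.
\end{proof}

Young also considered a condition stronger than marginality: raising a player's marginal contributions should never lower her payoff at the grand coalition. Monotonicity of the unweighted electrical value is discussed in \cite{LG}. For anonymous rules, the stronger condition is incompatible with our axioms, whatever the weights.

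\begin{proposition}
Let $\Phi$ be an anonymous rule satisfying \textup{(a)--(d)}. There are a finite set $N$, a system that is a union of maximal chains of $2^N$, and a monotone game on it with values $0$ and $1$, in which some player has a negative payment at $N$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:hodge}, $\Phi$ is a Hodge rule with weights $w(S,S\cup\{i\})=1/r_{|S|}$. We construct a Wheatstone bridge. Choose an integer $m$ with
\[
m-1>(1+r_1/r_0)(1+r_1/r_2),
\]
and let $N=\{a\}\sqcup\mathbb{Z}/2m\mathbb{Z}$. For each even residue $j$, form a chain from $A=\{a\}$ to $N$ by adding the players $j,j+1,\dots$ in cyclic order. These $m$ chains have disjoint interiors. No move joins two different interiors, because proper nonempty cyclic intervals that differ in one element have starting points at distance at most one. Let $\F$ consist of the chains together with $\emptyset$ and $\{0\}$. The neighbors of $\{0\}$ are $\emptyset$ and $B=\{a,0\}$.

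Take the target $N$, and put $x=J(\emptyset,A)$, $y=J(A,B)$ and $r=r_2+\dots+r_{2m}$. Conservation of flow and the relation $J=w\,\dd g$ give
\begin{align*}
g(A)&=r_0x, & g(N)-g(A)&=\frac{(r_1+r)(x-y)}{m-1},\\
g(B)&=(r_0+r_1)(1-x), & g(N)-g(B)&=r(1-x+y).
\end{align*}
Suppose that $y\ge0$, so that $g(A)\le g(B)$. The equations on the left give $x<1$ and $x\le(1+r_1/r_0)(1-x)$. Since $r\ge r_2$, those on the right give $(1+r_1/r_2)x\ge(m-1)(1-x)$. Together these contradict the choice of $m$. Hence $y<0$.

Let $v(S)=1$ if $|S|\ge2$, and $v(S)=0$ otherwise. The only move of player $0$ with nonzero marginal contribution is $(A,B)$. By \eqref{eq:flow}, her payment at $N$ is $y$.
\end{proof}

\section{Conclusion}

For rules defined on all finite connected systems over an infinite pool of players, efficiency, marginality, consistency and compromise force a Poisson equation. Its linearity and its coefficients both come out of the axioms. The founder property makes the underlying random walk reversible, which turns the equation into the least-squares problem of Stern and Tettenhorst. Anonymity has the same effect and leaves one free parameter for each positive coalition size.

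The classification also locates the weighted Shapley values. Positively weighted values can be matched by edge weights on a single player set, and all weight systems arise in a limit where departures are much more likely than arrivals. With four or more players, unequal weights cannot be matched on all subsets at once. The Faigle--Kern value lies outside the class, and no anonymous rule in it is monotone on all unions of maximal chains.

Two questions remain open. Our proof uses auxiliary players, and we do not know whether Theorem~\ref{thm:main} holds for a sufficiently large finite pool. We have also not classified the rules that satisfy compromise with a weak inequality.

\end{document}
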